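\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}

\title{A Short Convergence Proof for AMQ Hyperparameter Estimation\\ in Sparse Bayesian Learning Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Bayesian Learning (SBL) models select features by fitting one prior variance to each weight, which leads to a non-convex minimization problem. Yu, Shen, and Song introduced the alternating minimization and quadratic approximation (AMQ) method for this problem and derived its convergence from a Hessian estimate. This paper gives a short, self-contained proof of their convergence theorem, with the same step size condition and the same constants. The proof substitutes the AMQ step into the classical convex bounding majorant and applies one scalar identity. It uses no Hessian, Schur product theorem, Woodbury identity, or strong convexity estimate. It also removes one hypothesis of the theorem and treats limit points with zero entries directly.
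\end{abstract}

\section{Introduction}
Sparse Bayesian learning (SBL) is a standard approach to regression and linear inverse problems in which few weights are expected to matter \cite{MacKay,Tipping}. Each weight receives a centered Gaussian prior with its own variance, and a weight drops out of the model when that variance vanishes. The variances are the hyperparameters of the model. They are fitted by maximizing the marginal likelihood, a non-convex problem whose sparse solutions lie on the boundary of the nonnegative orthant.

The classical iterations for this problem are the expectation-maximization (EM), MacKay (MK), and convex bounding (CB) algorithms \cite{MacKay,Tipping,WN}. Yu, Shen, and Song \cite{YSS} interpreted all three as linearizations of a log determinant in different variables. Linearizing in the inverse standard deviations, and adding a proximal term and a step size, led them to the alternating minimization and quadratic approximation (AMQ) method. Their main result \cite[Theorem 5.3]{YSS} gives conditions on the step sizes under which the objective decreases and limit points are stationary in their nonzero coordinates. Its proof computes the Hessian of the reparametrized log determinant and bounds it by averaging two estimates from the Schur product theorem. This bound is then combined with a strong convexity estimate and a comparison of surrogate values.

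In this paper, we prove the theorem by a computation in one variable. The step size condition of \cite{YSS} reads $B_k\le A_k$, where $A_k$ is linear and $B_k$ is quadratic in the step size. The analysis there credits each step with a first-order decrease of $A_k$, whereas the exact first-order decrease is $2A_k$. Once this factor is kept, a rough bound on the remainder is enough. The separable majorant behind the CB algorithm gives the bound $\frac53B_k$, so the objective drops by at least $\frac13A_k$. All three assertions of the theorem follow from this inequality. In particular, stationarity does not require the additional assumption of \cite{YSS} that $B_k\le\kappa A_k$ for some $\kappa<1$.

The majorant is well known; see \cite{WN,Hashemi} for SBL and \cite{Zhou} for variance components. We include its proof. The work closest to our argument is that of Balaji, Chen, Cabric, and Rao \cite[Theorem 1]{Balaji}, who use this majorant to certify descent for updates that do not minimize it, including the EM and MK updates. We apply the same principle to the AMQ update, which their theorem does not cover. Passing from sufficient decrease to stationarity by summation is also standard. Ollila, Esfandiari, Palomar, and Wang \cite{Ollila} take this route for other damped SBL iterations, starting from a Lipschitz bound on the gradient. Our contribution is the one-step estimate in Proposition~\ref{prop:step} and the observation that it covers every step size allowed in \cite{YSS}. We know of no earlier proof of the AMQ theorem other than the original one.

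Section~\ref{sec:model} recalls the model and the AMQ method. Section~\ref{sec:majorant} derives the majorant. Section~\ref{sec:convergence} proves the theorem and discusses the choice of step sizes, and Section~\ref{sec:conclusion} concludes.

\section{Sparse Bayesian Learning Models and the AMQ Method}\label{sec:model}
Let $y=Fx+\epsilon$, where $F\in\bR^{m\times n}$ has columns $f_1,\dots,f_n$ and $\epsilon\sim\mathcal N(0,\beta^{-1}I)$ with $\beta>0$. The prior on $x$ is $\mathcal N(0,\Gamma)$ with $\Gamma=\diag(\gamma)$. We write $\bR^n_+$ and $\bR^n_{++}$ for the nonnegative and positive orthants. Maximizing the marginal likelihood amounts to minimizing
\begin{equation*}
L(\gamma)=y^\T S(\gamma)^{-1}y+\log\det S(\gamma),\qquad
S(\gamma)=\beta^{-1}I+\sum_{i=1}^n\gamma_if_if_i^\T,
\end{equation*}
over $\gamma\in\bR^n_+$. Put
\begin{equation*}
u_i(\gamma)=f_i^\T S(\gamma)^{-1}y,\qquad
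z_i(\gamma)=f_i^\T S(\gamma)^{-1}f_i,\qquad
\mu_i(\gamma)=\gamma_iu_i(\gamma),
\end{equation*}
so that $\mu(\gamma)$ is the posterior mean. On $\bR^n_+$ we have $S(\gamma)\succeq\beta^{-1}I$. Hence $L\ge-m\log\beta$ there, and all these functions are smooth in a neighborhood of $\bR^n_+$. With $\partial_i=\partial/\partial\gamma_i$, the relation $\partial_iS=f_if_i^\T$ gives $\partial_iL=z_i-u_i^2$.

The AMQ method takes a parameter $\tau>0$, a starting point $\gamma^{(0)}\in\bR^n_{++}$, and step sizes $\eta^{(k)}>0$. At iteration $k$ it sets $x^{(k)}=\mu(\gamma^{(k)})$ and $\theta_i^{(k)}=(\gamma_i^{(k)})^{-1/2}$, and computes
\begin{equation}\label{eq:amq}
\theta_i^{(k+\frac12)}=\frac{(\theta_i^{(k)})^{-3}z_i(\gamma^{(k)})+\tau\theta_i^{(k)}}{(x_i^{(k)})^2+\tau},\qquad
\gamma_i^{(k+1)}=\bigl(\theta_i^{(k)}+\eta^{(k)}d_i^{(k)}\bigr)^{-2},
\end{equation}
where $d^{(k)}=\theta^{(k+\frac12)}-\theta^{(k)}$. These are formulas (5.7) and (5.5) of \cite{YSS}.\footnote{Numbers refer to the arXiv version. The proximal coefficient is printed as $\tau/2$ in (5.1) there, but it is $\tau$ in the explicit update and throughout the convergence analysis, which we follow.} Subtracting $\theta_i^{(k)}$ in the first formula and suppressing $k$, we find
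\begin{equation}\label{eq:direction}
(x_i^2+\tau)\,d_i=z_i\theta_i^{-3}-x_i^2\theta_i=\gamma_i^{3/2}\,\partial_iL(\gamma).
\end{equation}
The step size condition compares the two quantities
\begin{equation*}
A_k(\eta)=\eta\sum_{i=1}^n\Bigl[(x_i^{(k)})^2+\tau\Bigr](d_i^{(k)})^2,\qquad
B_k(\eta)=\eta^2\sum_{i=1}^n\Bigl[(x_i^{(k)})^2+\frac{9R}{5}\Bigr](d_i^{(k)})^2.
\end{equation*}
As in \cite[Proposition 5.2]{YSS}, the constant $R$ is an upper bound for all the $\gamma_i^{(k)}$. Proposition~\ref{prop:R} will show that it can be fixed in advance from the starting point.

\section{A Separable Majorant for the Objective Function}\label{sec:majorant}
All the linear algebra we need is contained in two classical facts: the bound on $\gamma_iz_i$ familiar from \cite{MacKay,Tipping}, and the CB majorant \cite{WN,Hashemi,Zhou}.

\begin{lem}\label{lem:majorant}
Let $\gamma,\gamma'\in\bR^n_{++}$, $x=\mu(\gamma)$, and $z_i=z_i(\gamma)$. Then $0\le\gamma_iz_i\le1$ for every $i$, and
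\begin{equation}\label{eq:majorant}
L(\gamma')-L(\gamma)\le\sum_{i=1}^n\left[x_i^2\Bigl(\frac1{\gamma_i'}-\frac1{\gamma_i}\Bigr)+z_i(\gamma_i'-\gamma_i)\right].
\end{equation}
\end{lem}

\begin{proof}
Write $S=S(\gamma)$ and $S'=S(\gamma')$. With $q=S^{-1}f_i$ we have $z_i=q^\T Sq\ge\gamma_i(f_i^\T q)^2=\gamma_iz_i^2$, which gives the first claim.

We next bound the change in the quadratic term of $L$. Let $w=(S')^{-1}y$. For any $v\in\bR^n$,
\begin{equation}\label{eq:squares}
\beta\|y-Fv\|^2+\sum_i\frac{v_i^2}{\gamma_i'}-y^\T w
=\beta\|y-Fv-\beta^{-1}w\|^2+\sum_i\frac{(v_i-\gamma_i'f_i^\T w)^2}{\gamma_i'},
\end{equation}
because the cross terms on the right add up to $-2y^\T w$ and the terms quadratic in $w$ add up to $w^\T S'w=y^\T w$. The right side is nonnegative. It vanishes at $v=\mu(\gamma')$, since $y=S'w=\beta^{-1}w+F\mu(\gamma')$. Taking $v=x$, we obtain $y^\T(S')^{-1}y\le\beta\|y-Fx\|^2+\sum_ix_i^2/\gamma_i'$, with equality when $\gamma'=\gamma$. Therefore
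\begin{equation*}
y^\T(S')^{-1}y-y^\T S^{-1}y\le\sum_ix_i^2\Bigl(\frac1{\gamma_i'}-\frac1{\gamma_i}\Bigr).
\end{equation*}

Finally, applying $\log\lambda\le\lambda-1$ to the eigenvalues of $S^{-1/2}S'S^{-1/2}$ gives
\begin{equation*}
\log\det S'-\log\det S\le\tr\bigl(S^{-1}(S'-S)\bigr)=\sum_iz_i(\gamma_i'-\gamma_i).
\end{equation*}
The sum of the last two inequalities is \eqref{eq:majorant}.
\end{proof}

We note in passing that \eqref{eq:squares} remains valid when $\gamma'$ has zero entries, provided $v$ vanishes at those indices and they are left out of the sums. Among such $v$, the function $\beta\|y-Fv\|^2+\sum_iv_i^2/\gamma_i'$ thus has the unique minimizer $\mu(\gamma')$ and the minimum $y^\T S(\gamma')^{-1}y$. This recovers the auxiliary result \cite[Theorem 3.1]{YSS} as well.

\section{Convergence of the AMQ Method}\label{sec:convergence}

\subsection{Descent and stationarity}
We first evaluate the majorant along the AMQ direction.

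\begin{prop}\label{prop:step}
Let $\eta\ge0$ and $\gamma_i'=(\theta_i^{(k)}+\eta d_i^{(k)})^{-2}$ for $1\le i\le n$. If $\gamma^{(k)}$ and $\gamma'$ both lie in $(0,\rho]^n$, then
\begin{equation*}
L(\gamma')-L(\gamma^{(k)})\le-2A_k(\eta)+\eta^2\sum_{i=1}^n\Bigl[(x_i^{(k)})^2+3\rho\Bigr](d_i^{(k)})^2.
\end{equation*}
\end{prop}

\begin{proof}
Suppress $k$ and fix $i$. Put $t=\theta_i$, $h=\eta d_i$, and $s=t+h$, so that $\gamma_i=t^{-2}$ and $\gamma_i'=s^{-2}$. Then
\begin{equation*}
s^2-t^2=2th+h^2,\qquad
\frac1{s^2}-\frac1{t^2}=-\frac{2h}{t^3}+\frac{h^2}{t^2}\Bigl(\frac1{s^2}+\frac2{st}\Bigr).
\end{equation*}
The second identity is $t^3-3s^2t+2s^3=(s-t)^2(t+2s)$ divided by $s^2t^3$. Hence the $i$th summand of \eqref{eq:majorant} equals
\begin{equation*}
-2h\bigl(z_it^{-3}-x_i^2t\bigr)+h^2\left[x_i^2+\gamma_iz_i\Bigl(\frac1{s^2}+\frac2{st}\Bigr)\right].
\end{equation*}
By \eqref{eq:direction}, the first term is $-2\eta(x_i^2+\tau)d_i^2$. The square bracket is at most $x_i^2+3\rho$, because $0\le\gamma_iz_i\le1$ and $|s|,t\ge\rho^{-1/2}$. Summing over $i$ proves the claim.
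\end{proof}

The convergence theorem now follows. The statement below is \cite[Theorem 5.3]{YSS} with the hypothesis $B_k\le\kappa A_k$ deleted from part (iii).

\begin{thm}\label{thm:main}
Let $\{\gamma^{(k)}\}$ be the AMQ iterates \eqref{eq:amq}, and let $R$ be an upper bound for their entries. Suppose that $B_k(\eta^{(k)})\le A_k(\eta^{(k)})$ for every $k\ge0$. Then:
\begin{enumerate}[(i)]
\item The values $L(\gamma^{(k)})$ are nonincreasing and have a finite limit.
\item Both $\gamma^{(k)}$ and $x^{(k)}$ converge along some subsequence $\{n_k\}$.
\item If $\gamma^{(n_k)}\to\gamma^*$ along a subsequence with $\sum_k\eta^{(n_k)}=\infty$, then every index $i$ satisfies $\gamma_i^*=0$ or $\partial_iL(\gamma^*)=0$.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:direction}, we have $A_k(\eta)=\eta\,G(\gamma^{(k)})$, where
\begin{equation*}
G(\gamma)=\sum_{i=1}^n\frac{\gamma_i^3\,(\partial_iL(\gamma))^2}{\mu_i(\gamma)^2+\tau}
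\end{equation*}
is nonnegative and continuous on all of $\bR^n_+$. Since $x_i^2+3R\le\frac53\bigl(x_i^2+\frac{9R}5\bigr)$, Proposition~\ref{prop:step} with $\rho=R$ yields
\begin{equation}\label{eq:descent}
L(\gamma^{(k+1)})-L(\gamma^{(k)})\le-2A_k(\eta^{(k)})+\tfrac53B_k(\eta^{(k)})\le-\tfrac13\eta^{(k)}G(\gamma^{(k)}).
\end{equation}

(i) This follows from \eqref{eq:descent} and $L\ge-m\log\beta$.

(ii) The iterates lie in the compact set $[0,R]^n$, and $x^{(k)}=\mu(\gamma^{(k)})$ with $\mu$ continuous on that set.

(iii) Summing \eqref{eq:descent} gives
\begin{equation*}
\sum_{k=0}^\infty\eta^{(k)}G(\gamma^{(k)})\le3\bigl(L(\gamma^{(0)})+m\log\beta\bigr).
\end{equation*}
If $G(\gamma^*)>0$, then $G(\gamma^{(n_k)})\ge G(\gamma^*)/2$ for large $k$, and the series diverges because $\sum_k\eta^{(n_k)}=\infty$. Hence $G(\gamma^*)=0$, that is, $\gamma_i^*\,\partial_iL(\gamma^*)=0$ for every $i$.
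\end{proof}

The original proof of (iii) uses the convergence of $\theta^{(n_k)}$, although $\theta_i^{(n_k)}\to\infty$ whenever $\gamma_i^*=0$. Here the limit is taken in $G$, which is continuous up to the boundary, so sparse limit points need no separate treatment.

\subsection{Choosing the step sizes}
The step size condition involves $R$, and $R$ bounds iterates that depend on the step sizes. In \cite{YSS}, a value of $R$ is obtained by bounding the set $\{\gamma\in\bR^n_+:\log\det S(\gamma)\le L(\gamma^{(0)})\}$, under the assumption that the objective decreases. We check that with this value no prior assumption of descent or boundedness is needed. It is enough for $R$ to bound the smaller set
\begin{equation*}
\mathcal K=\bigl\{\gamma\in\bR^n_+:\ L(\gamma)\le L(\gamma^{(0)}),\ \text{and }\gamma_i=\gamma_i^{(0)}\text{ whenever }f_i=0\bigr\}.
\end{equation*}
This set is always bounded, since for each $i$
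\begin{equation*}
L(\gamma)\ge\log\det(\beta^{-1}I+\gamma_if_if_i^\T)=\log(1+\beta\gamma_i\|f_i\|^2)-m\log\beta.
\end{equation*}

\begin{prop}\label{prop:R}
Suppose that $\mathcal K\subset[0,R]^n$ and that each step size satisfies $B_k(\eta^{(k)})\le A_k(\eta^{(k)})$. Then all iterates are well defined and lie in $\mathcal K$, so Theorem~\ref{thm:main} applies.
\end{prop}

\begin{proof}
Assume inductively that $\gamma^{(k)}\in\mathcal K$, and let $0\le\eta\le\eta^{(k)}$. Then $B_k(\eta)\le A_k(\eta)$, as $B_k$ is quadratic and $A_k$ is linear in $\eta$. Put $\ell(\eta)=\min_i(\theta_i^{(k)}+\eta d_i^{(k)})$, $a=(6R/5)^{-1/2}$, and $b=R^{-1/2}$. Whenever $\ell(\eta)\ge a$, Proposition~\ref{prop:step} with $\rho=6R/5$ gives
\begin{equation*}
L(\gamma')-L(\gamma^{(k)})\le-2A_k(\eta)+2B_k(\eta)\le0.
\end{equation*}
Since $d_i^{(k)}=0$ when $f_i=0$, this implies $\gamma'\in\mathcal K$, and hence $\ell(\eta)\ge b$. The continuous function $\ell$ therefore takes no value in $[a,b)$. As $\ell(0)\ge b$, we conclude that $\ell(\eta^{(k)})\ge b$ and $\gamma^{(k+1)}\in\mathcal K$.
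\end{proof}

For example, a termwise comparison of $B_k$ and $A_k$ shows that any step sizes with $0<\eta^{(k)}\le\min\{1,5\tau/(9R)\}$ are admissible.

\section{Conclusion}\label{sec:conclusion}
We have derived the convergence theorem for the AMQ method from the CB majorant and a scalar identity. Although the AMQ surrogate is not designed to majorize the objective, every step allowed by the theorem is a descent step for the CB majorant. The resulting decrease is large enough to give stationarity in the nonzero coordinates without the constant $\kappa$.

Like the original theorem, the result does not determine the sign of $\partial_iL(\gamma^*)$ when $\gamma_i^*=0$, and it does not assert that the whole sequence of hyperparameters converges. Both questions are natural subjects for further work.

\begin{thebibliography}{9}

\bibitem{Balaji}
R.~Balaji, K.-L.~Chen, D.~Cabric, and B.~D.~Rao,
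\emph{Sparse Bayesian learning algorithms revisited: From learning majorizers to structured algorithmic learning using neural networks},
arXiv:2604.02513, 2026.

\bibitem{Hashemi}
A.~Hashemi, C.~Cai, G.~Kutyniok, K.-R.~M\"uller, S.~S.~Nagarajan, and S.~Haufe,
\emph{Unification of sparse Bayesian learning algorithms for electromagnetic brain imaging with the majorization minimization framework},
NeuroImage, 239 (2021), 118309.

\bibitem{MacKay}
D.~J.~C.~MacKay,
\emph{Bayesian interpolation},
Neural Comput., 4 (1992), pp.~415--447.

\bibitem{Ollila}
E.~Ollila, M.~Esfandiari, D.~P.~Palomar, and X.~Wang,
\emph{Efficient SCA algorithms for sparse Bayesian learning},
arXiv:2610.34888, 2026.

\bibitem{Tipping}
M.~E.~Tipping,
\emph{Sparse Bayesian learning and the relevance vector machine},
J. Mach. Learn. Res., 1 (2001), pp.~211--244.

\bibitem{WN}
D.~Wipf and S.~Nagarajan,
\emph{A unified Bayesian framework for MEG/EEG source imaging},
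NeuroImage, 44 (2009), pp.~947--966.

\bibitem{YSS}
F.~Yu, L.~Shen, and G.~Song,
\emph{Hyperparameter estimation for sparse Bayesian learning models},
SIAM/ASA J. Uncertain. Quantif., 12 (2024), pp.~759--787; arXiv:2401.02544.

\bibitem{Zhou}
H.~Zhou, L.~Hu, J.~Zhou, and K.~Lange,
\emph{MM algorithms for variance components models},
J. Comput. Graph. Statist., 28 (2019), pp.~350--361; arXiv:1509.07426.

\end{thebibliography}

\end{document}
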